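# The Price of Strategyproofness in Mean Estimation from Multiple-Choice Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ agents holds a vector in a known convex set, and we estimate the mean by asking every agent one question with $k$ choices. For scalar values, restricting to questions that can be incentivized costs only a constant factor. We determine the cost over all convex sets in all dimensions. Up to logarithmic factors, the largest ratio between the optimal mean squared errors with and without incentives is $\min\{\sqrt n,\ k+(nk)^{1/4}\}$. For constant $k$ this is $n^{1/4}$, and about $n^{3/2}$ strategic agents are always sufficient, and sometimes necessary, to match $n$ obedient ones. The gap survives sequential questioning and quasipolynomially many choices. If the forecast outcomes themselves lie in the convex set, however, indirect questions with $k^2$ choices reduce it to $O(\log k)$.

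## 1. Introduction

Many forecasts consist of more than one number. Suppose that a manufacturer wants to know next quarter's expected demand for each of its $d$ products. Each of its $n$ retailers has a forecast $p_i\in\mathbb R^d$, which lies in some convex set $K$ of plausible forecasts. Collecting whole vectors is impractical, so the manufacturer asks each retailer one multiple-choice question and rewards the answer once sales are observed.

Kahng, Kehne & Procaccia (2020) introduced this problem for $K=[0,1]$ and found its optimal error rate. There, incentives force the choices to be intervals, which is what a designer would use anyway. In higher dimensions, incentives force the choices to be the cells of a power diagram (Lambert & Shoham, 2009). This is a real restriction. An obedient agent can be told to decompose their vector, hash one of the parts, and send the hash, but there may be no payment that makes a strategic agent do so. We therefore ask:

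> How much accuracy is lost, and how many more agents must be surveyed, because the answers have to be incentivized?

### 1.1. Our Approach and Results

We compare the best strategyproof estimator on a domain $K$ with the best unrestricted estimator on $K$. Both use $n$ agents and $k$ choices, and both are judged by worst-case mean squared error (MSE). The *price of strategyproofness* is the supremum of the ratio over all domains in all dimensions. Theorem 1 determines it up to factors polylogarithmic in $nk$:

| Number of choices | Price of strategyproofness |
|---|---|
| $2\le k\le n^{1/3}$ | $(nk)^{1/4}$ |
| $n^{1/3}\le k\le n^{1/2}$ | $k$ |
| $k\ge n^{1/2}$ | $n^{1/2}$ |

For mean absolute error (MAE), the price is the square root of this quantity. Theorem 2 measures the cost in agents: matching $n$ obedient agents takes about $n\sqrt{n\min\{n,k\}}$ strategic ones on the hardest domains.

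For the upper bounds, we show that the existence of any accurate estimator forces $K$ to have small nets and to lie near low-dimensional subspaces. We then build a strategyproof estimator from this geometry alone.

For the lower bounds, we add a small ball to a polytope with $O(d)$ vertices. Obedient agents can report on the two summands separately. To a strategyproof question, however, a short random combination of vertices hides the small summand almost as well as full-dimensional Gaussian noise would. The main technical step is a bound on the Fisher information of a polyhedral partition under *singular* Gaussian noise (Lemma 7).

Finally, Theorem 3 shows that the dependence on $n$ disappears when outcomes lie in $K$ and questions may concern more of an agent's belief than its mean.

### 1.2. Related Work

Our starting point is the worst-case theorem of Kahng et al. (2020), which gives MSE $\Theta(1/(nk^2))$ for the mean on $[0,1]$. The geometry of elicitable questions is due to Lambert & Shoham (2009); see also Frongillo & Kash (2014). More recently, Ge et al. (2026) recovered moments of a distribution of vector-valued preferences from a few comparisons per voter. To our knowledge, no earlier work separates strategyproof from unrestricted mean estimation in this model, or bounds the gap on general domains.

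The interaction between incentives and limited communication has a longer history in mechanism design. Blumrosen & Feldman (2006) identified single-parameter environments in which the best rule with a bounded number of actions is implementable. Fadel & Segal (2009) introduced the communication cost of selfishness, which can be exponential (Dobzinski & Ron, 2021; Rubinstein et al., 2021). Those separations concern implementing a prescribed social choice function.

Without incentives, mean estimation from short messages is well understood on balls and simplices (Suresh et al., 2017; Chen et al., 2020). Our unrestricted estimator uses hashing followed by projection, as do Acharya et al. (2021). Our information bounds build on the $\chi^2$ method of Han et al. (2018) and the Fisher information method of Barnes et al. (2020). The latter treats arbitrary quantizers of a smooth model, so it cannot by itself separate two classes of quantizers with the same number of cells.

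Our strategyproof estimator borrows two devices from private query release. These are the decomposition into orthogonal blocks of Nikolov et al. (2013), who also use large simplices for lower bounds, and the projection onto a coarse net of Błasiok et al. (2019).

## 2. The Model

A *domain* is a compact convex set $K\subset\mathbb R^d$ with more than one point. Agent $i\in[n]$ has a value $p_i\in K$, which is the mean of a future outcome $X_i$. We wish to estimate $\bar p:=\frac1n\sum_i p_i$.

A *$k$-choice question* is a Borel map $b:K\to[k]$. An *estimator* $q$ draws questions $b_1,\dots,b_n$ and an aggregator $r:[k]^n\to\mathbb R^d$ from an arbitrary joint distribution, and reports $q(p):=r(b_1(p_1),\dots,b_n(p_n))$. With $\|\cdot\|$ the Euclidean norm,

$$\mathsf{mse}(q):=\sup_{p\in K^n}\mathbb E\|q(p)-\bar p\|^2,\qquad \mathsf{mae}(q):=\sup_{p\in K^n}\mathbb E\|q(p)-\bar p\|.$$

Note that $\mathsf{mae}(q)^2\le\mathsf{mse}(q)$.

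A question is *strategyproof* if there are at most $k$ affine functions $\ell_j$, pairwise distinct on $K$, with

$$b(x)\in\arg\max_j\ell_j(x)\qquad\text{for all }x\in K.$$

Paying $\ell_j(X_i)$ for answer $j$ then makes the correct answer optimal. This is the power diagram condition of Lambert & Shoham (2009). An estimator is strategyproof if all the questions it draws are. Ties have probability zero in our constructions, and our lower bounds allow any tie-breaking.

When $K$ is a set of distributions on finitely many outcomes, *every* payment based on an agent's answer and outcome has expectation affine in $p_i$. Each domain is similar to such a set, and similarities preserve ratios of errors. So our lower bounds hold against all such payment rules.

We write $\mathsf{mse}^*(K,n,k)$ for the infimum of $\mathsf{mse}(q)$ over all estimators and $\mathsf{mse}^{\rm sp}(K,n,k)$ for the infimum over strategyproof ones, and likewise for MAE.

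Throughout, $n,k\ge2$, and $C,c$ are positive absolute constants that may change from line to line. A set is *$\rho$-separated* if its points are at pairwise distance at least $\rho$. A *$\rho$-net* is a subset of $K$ that comes within $\rho$ of every point of $K$. Every maximal $\rho$-separated subset of $K$ is a $\rho$-net. We also use that a ball of radius $\rho$ in $\mathbb R^s$ has volume at most $(C\rho/\sqrt s)^s$.

## 3. Worst-Case Guarantees

Let

$$\Lambda:=\min\{\sqrt n,\ k+(nk)^{1/4}\},\qquad \nu:=\sqrt{n\min\{n,k\}},\qquad L:=\log(nk).$$

**Theorem 1.** *For all $n,k\ge2$,*

$$\frac{c\Lambda}{L^9}\ \le\ \sup_K\frac{\mathsf{mse}^{\rm sp}(K,n,k)}{\mathsf{mse}^*(K,n,k)}\ \le\ C\Lambda L^3,$$

*and the same bounds hold for the square of the corresponding MAE ratio.*

*Moreover, there is a single domain of dimension at most $n$ with the following property. For every $m\ge k$ with $\Lambda\ge C\log^8(nm)$, the ratio remains at least $c\Lambda/\log^9(nm)$ even if the strategyproof estimator has $m$ choices and selects each question after seeing the earlier agents' answers.*

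**Theorem 2.** *For every domain $K$ and every $N\ge n\nu L^3$,*

$$\mathsf{mse}^{\rm sp}(K,N,k)\le C\,\mathsf{mse}^*(K,n,k).$$

*Conversely, for $n\ge C$ there is a domain $K$ such that, whenever $n\le N\le n\nu/L^{11}$,*

$$\mathsf{mse}^{\rm sp}(K,N,k)\ge c\log n\cdot\mathsf{mse}^*(K,n,k).$$

We develop the upper bounds in Section 3.1 and the lower bounds in Section 3.2, and choose parameters in Section 3.3.

### 3.1. A Strategyproof Estimator for Every Domain

Fix $\varepsilon>0$, and suppose that some $k$-choice estimator $q$ for $n$ agents on $K$ has $\mathsf{mae}(q)\le\varepsilon$. Put $R:=70\varepsilon\sqrt n$. We first derive two geometric consequences.

**Lemma 1.** *For every $g\in[n]$, the domain has a $10\varepsilon\sqrt{n/g}$-net with fewer than $2k^g$ points. It also has an $R$-net with at most $k/2$ points.*

*Proof.* Let $\rho:=10\varepsilon\sqrt{n/g}$, and suppose that $S\subset K$ is $\rho$-separated with $|S|=2k^g$. Form $t:=\lfloor n/g\rfloor\ge n/(2g)$ groups of $g$ agents. Independently for each group, give all its members the same uniformly random point of $S$. Give leftover agents a fixed value.

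Condition on the estimator's randomness. The answers of a group divide $S$ into at most $k^g$ classes. Pair up points within each class, leaving at most one unpaired per class. At least half of $S$ is then paired.

Now condition also on the pair, or unpaired point, containing each group's value. This determines the report. If $D$ groups have paired values, then

$$\bar p-q(p)=v_0+\frac gn\sum_{l=1}^D\sigma_lv_l,$$

where the $v_l$ are fixed, $\|v_l\|\ge\rho/2$ for $l\ge1$, and the $\sigma_l$ are independent uniform signs. By symmetry, deleting $v_0$ does not increase the expected norm.

The sum $Z:=\sum_l\sigma_lv_l$ satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$, so Hölder's inequality gives $\mathbb E\|Z\|\ge(\rho/2)\sqrt{D/3}$. Also $\mathbb E\sqrt D\ge\mathbb ED/\sqrt t\ge\sqrt t/2$. Hence

$$\mathsf{mae}(q)\ge\frac{\rho}{4\sqrt6}\sqrt{\frac gn}>\varepsilon,$$

a contradiction. This proves the first claim.

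For the second, suppose that an $R$-separated set has more than $k/2$ points. From each of them, move distances $0$, $R/7$, $2R/7$ and $3R/7$ toward another. By convexity we obtain more than $2k$ points of $K$, and they are $R/7$-separated. The case $g=1$ above excludes this. □

On $[0,1]$, Lemma 1 gives $\varepsilon\ge c/(k\sqrt n)$. Thus the estimator of Kahng et al. is within a constant factor of the unrestricted optimum.

Call the points $z_1,z_2,\dots$ of the $R$-net *anchors*, and let $V_0$ be their linear span. For $j\ge1$, let $x_j$ be a point of $K$ farthest from $V_{j-1}$, let $\rho_j$ be its distance from $V_{j-1}$, and put $V_j:=V_{j-1}+\mathbb Rx_j$. The $\rho_j$ are nonincreasing, $\dim V_j\le k+j$, and all of $K$ lies within $\rho_j$ of $V_j$.

**Lemma 2.** *For every integer $1\le s\le\sqrt{nk}$, we have $\rho_s\le C\varepsilon\sqrt{nk/s}$.*

*Proof.* Assume $\rho_s>0$. Let $\Pi$ be the orthogonal projection onto the $s$-dimensional space $V_s\cap V_0^\perp$. Then $\Pi z_1=0$ and $\|\Pi x\|\le R$ on $K$.

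Put $\delta:=s/\sqrt{nk}\le1$, and draw $\theta$ uniformly from $[-1,1]^s$. Independently, each agent draws a uniform $j\in[s]$ and takes the value $x_j$ with probability $(1+\delta\theta_j)/2$, and $z_1$ otherwise. The vector

$$\mu(\theta):=\mathbb E[\Pi p_i\mid\theta]=\sum_{j=1}^s\frac{1+\delta\theta_j}{2s}\,\Pi x_j$$

is uniform on a parallelepiped of volume $(\delta/s)^s\prod_{j\le s}\rho_j\ge(\delta\rho_s/s)^s$. Moreover,

$$\mathbb E\|\Pi q(p)-\mu(\theta)\|\le\varepsilon+R/\sqrt n=71\varepsilon.$$

So the event $\mathcal E:=\{\|\Pi q(p)-\mu(\theta)\|\le142\varepsilon\}$ has probability at least $1/2$.

Fix a question $b$, and let $P_\theta(a)$ be the probability of answer $a$. It is affine in $\theta$ with mean $P_0(a)$, and

$$\operatorname{Var}_\theta P_\theta(a)=\frac{\delta^2}{12s^2}\sum_{j=1}^s\big(\mathbf 1\{b(x_j)=a\}-\mathbf 1\{b(z_1)=a\}\big)^2\le\frac{\delta^2}{6s}P_0(a).$$

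Relative entropy is at most $\chi^2$-divergence, so one answer has mutual information at most $k\delta^2/(6s)$ with $\theta$. The answers are independent given $\theta$ and the estimator's randomness. Therefore $I(\theta;q(p))\le nk\delta^2/(6s)=s/6$.

Let $\beta$ be the probability of $\mathcal E$ when $\theta$ and $q(p)$ are drawn independently from their marginals. Data processing gives $s/6\ge\frac12\log(1/\beta)-\log2$. Comparing volumes bounds $\beta$ from above, so

$$\tfrac14e^{-s/3}\le\beta\le\left(\frac{C\varepsilon\sqrt s}{\delta\rho_s}\right)^s.$$

Taking $s$-th roots finishes the proof. □

Our questions ask for a nearby anchor together with one bit about the displacement from it. Let $f_j$ be random affine functions, one per anchor, such that $f_j(x)\ne0$ almost surely for each $x\in K$. Independently, draw i.i.d. $\zeta_j$ uniformly from $[0,R^2]$. The *anchored answer* at $x$ is $(j,\sigma)$, where

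$$j:=\arg\max_{j'}\big(\zeta_{j'}-\|x-z_{j'}\|^2\big),\qquad\sigma:=\operatorname{sign}f_j(x).$$

The index $j$ is independent of the affine functions, and $\|x-z_j\|\le2R$.

**Lemma 3.** *For every $\eta>0$, there is a random strategyproof $k$-choice question that returns the anchored answer with probability at least $1-\eta$ at each $x\in K$.*

*Proof.* Given the $f_j$, choose $\alpha>0$ so that $\alpha|f_j|\le\eta R^2/k^2$ on $K$ for all $j$. Offer the at most $k$ payments

$$\ell_{j,\sigma}(x):=\big(\zeta_j+2\langle z_j,x\rangle-\|z_j\|^2\big)+\alpha\sigma f_j(x).$$

At a given $x$, these values are almost surely distinct. Their maximizer is the anchored answer unless two of the bracketed terms are within $2\eta R^2/k^2$ of each other. For each of the at most $k^2/8$ pairs, this has probability at most $4\eta/k^2$. □

Projecting a report onto $K$ never increases its error, and bounds that error by the diameter of $K$. By taking $\eta$ arbitrarily small, we may therefore analyze estimators as if they always received anchored answers.

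**Lemma 4.** *Let $g\in[n]$, and let $J\ge0$ be an integer with $J=0$ or $2^{J-1}\le\sqrt{n/k}$. For every $N$,*

$$\mathsf{mse}^{\rm sp}(K,N,k)\le C\varepsilon^2\left[\frac ng+(J+1)\log n\cdot\frac nN\left(Jk+\frac{g\log k}{2^J}\right)\right].$$

*Proof.* Decompose $\mathbb R^d$ into orthogonal subspaces $H_0,\dots,H_J$ with $H_0+\dots+H_h=V_{2^hk}$ for $h<J$, and let $\Pi_h$ be the projection onto $H_h$. Then $\dim H_h\le2^{h+1}k$ for $h<J$.

Put $R_h:=C_0\varepsilon\sqrt{n/2^h}$ for a large absolute constant $C_0$. If $z$ is the anchor selected at $x$, then $\|\Pi_h(x-z)\|\le R_h$ for every $h$. For $h=0$ this follows from $\|x-z\|\le2R$. For $h\ge1$ it follows from Lemma 2, since $H_h$ is orthogonal to $V_{2^{h-1}k}$, which contains $z$. Consequently,

$$M:=\sum_{h=0}^J\Pi_h/R_h\qquad\text{satisfies}\qquad\|M(x-z)\|^2\le J+1.$$

*The questions.* Let $T:=\sqrt{(J+1)\log(4n)}$. Independently for each agent, draw a standard Gaussian $G_i\in\mathbb R^d$ and a uniform $\tau_i\in[-T,T]$. Request the anchored answer $(j_i,\sigma_i)$ for

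$$f_j(x):=\langle G_i,M(x-z_j)\rangle-\tau_i,$$

and form

$$\hat p:=\frac1N\sum_i\big(z_{j_i}+T\sigma_iM^{-1}G_i\big).$$

Condition on the $j_i$, and put $y_i:=M(p_i-z_{j_i})$. Averaging $T\sigma_i$ over $\tau_i$ gives $\langle G_i,y_i\rangle$ clipped to $[-T,T]$. Gaussian integration by parts then yields

$$\mathbb E[T\sigma_iG_i]=(1-\beta_i)y_i,\qquad\beta_i:=\Pr[|\langle G_i,y_i\rangle|>T]\le n^{-1/2}.$$

Thus $\hat p=\bar p+e+Z$, where $\|e\|\le2R/\sqrt n=140\varepsilon$ and $Z$ is an average of $N$ independent centered vectors.

*The first $J$ blocks.* For $h<J$, report $\Pi_h\hat p$. The noise in such a block satisfies

$$\mathbb E\|\Pi_hZ\|^2\le\frac{T^2R_h^2\dim H_h}{N}\le C\varepsilon^2T^2\frac{nk}N.\tag{1}$$

*The last block.* Let $\mathcal N$ be the image under $\Pi_J$ of the net from Lemma 1 with radius $\rho=10\varepsilon\sqrt{n/g}$. Report a point $\hat y\in\mathcal N$ nearest to $\Pi_J\hat p$. If $y^*\in\mathcal N$ is nearest to $\Pi_J\bar p$, then

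$$\|\hat y-y^*\|^2\le2\langle\hat y-y^*,\Pi_J\hat p-y^*\rangle.$$

Hence $\|\hat y-y^*\|\le2\rho+2\|e\|+2\max_v|\langle v,Z\rangle|$, where $v$ ranges over the fewer than $2k^g$ unit vectors pointing from $y^*$ to other points of $\mathcal N$.

For each such $v$, we have $|\langle v,T\sigma_iM^{-1}G_i\rangle|=TR_J|\langle v,G_i\rangle|$. So $\langle v,Z\rangle$ is sub-Gaussian with variance proxy $CT^2R_J^2/N$. The sub-Gaussian maximal inequality gives

$$\mathbb E\|\hat y-\Pi_J\bar p\|^2\le C\varepsilon^2\frac ng+\frac{CT^2R_J^2\,g\log k}{N}.\tag{2}$$

Adding (1) over $h<J$, the squared bias, and (2) proves the lemma. □

### 3.2. A Hard Domain

We will use the following form of uniform convergence (Vapnik & Chervonenkis, 1971). Consider the sets $\{u:|\langle w,u\rangle|\ge a\}$, with $a\in\mathbb R$ and $w$ in a fixed subspace of dimension at most $t$. They are unions of two halfspaces and have VC dimension $O(t)$. Therefore:

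> **(VC)** Under any distribution, $C(t+\log(1/\eta))$ or more independent samples estimate the probabilities of all these sets to within $1/10$, except with probability $\eta$.

The vertices of our domain form a frame of the kind studied by Kashin (1977).

**Lemma 5.** *For every $d$, there is a matrix with columns $u_1,\dots,u_A\in\mathbb R^d$, with $A\le Cd$ and operator norm at most $C$, such that every $w\in\mathbb R^d$ satisfies $|\langle w,u_a\rangle|\ge\|w\|/(2\sqrt d)$ for at least half of the indices $a$.*

*Proof.* Draw the $u_a$ independently from $\mathcal N(0,I/d)$. For fixed $w$, the inequality has probability above $0.61$. If $A$ is a large enough multiple of $d$, then (VC) gives the required property with probability at least $3/4$. The expected operator norm is at most $1+\sqrt{A/d}$, so Markov's inequality bounds the norm by a constant with probability at least $3/4$. □

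For $\gamma>0$, with $B$ the unit ball, define

$$K_{d,\gamma}:=\operatorname{conv}\{\pm u_1,\dots,\pm u_A\}+\gamma B.$$

**Lemma 6.** *If $d\le n$, then*

$$\mathsf{mse}^*(K_{d,\gamma},n,k)\le C\left(\min\left\{\frac d{nk},\sqrt{\frac{\log n}{nk}}\right\}+\frac{\log n}n+\frac{\gamma^2d}n\right).$$

*Proof.* Let $U$ have the $2A$ columns $\pm u_a$. Write $p_i=U\alpha_i+y_i$, where $\alpha_i$ is a probability vector and $\|y_i\|\le\gamma$, choosing the pair $(\alpha_i,y_i)$ of least norm. A uniformly random set $I$ of $\lceil n/2\rceil$ agents reports on the $\alpha_i$, and the others report on the $y_i$. The estimator supplies the seeds for all random choices below.

Agent $i\in I$ samples $a_i\sim\alpha_i$ and answers $h_i(a_i)$, where the $h_i:[2A]\to[k]$ are independent uniformly random functions. The empirical distribution $\alpha'$ of the $a_i$ satisfies $\mathbb E\|\alpha'-\bar\alpha\|^2\le C/n$. Define

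$$\hat\alpha(a):=\frac1{|I|}\sum_{i\in I}\frac{k\,\mathbf 1\{h_i(a)=h_i(a_i)\}-1}{k-1}.$$

Given $I$ and the $a_i$, a summand equals $1$ if $a_i=a$. Otherwise it has mean zero, variance $1/(k-1)$, and absolute value at most $1$. Summing variances and applying Bernstein's inequality give, respectively,

$$\mathbb E\|\hat\alpha-\alpha'\|^2\le\frac{Cd}{nk},\qquad\mathbb E\|\hat\alpha-\alpha'\|_\infty\le C\left(\sqrt{\frac{\log n}{nk}}+\frac{\log n}n\right).$$

The projection $\tilde\alpha$ of $\hat\alpha$ onto the probability simplex satisfies

$$\|\tilde\alpha-\alpha'\|^2\le\langle\tilde\alpha-\alpha',\hat\alpha-\alpha'\rangle\le\min\{\|\hat\alpha-\alpha'\|^2,\ 2\|\hat\alpha-\alpha'\|_\infty\}.$$

Since $U$ has bounded operator norm, $U\tilde\alpha$ estimates $U\bar\alpha$ within the claimed bound.

Agent $i\notin I$ receives a standard Gaussian $G_i$ and answers a random sign $\sigma_i$ with conditional mean $(\|y_i\|/\gamma)\operatorname{sign}\langle G_i,y_i\rangle$. The vector $\gamma\sqrt{\pi/2}\,\sigma_iG_i$ has mean $y_i$ and second moment $\pi\gamma^2d/2$. The average of these vectors estimates $\bar y$ with MSE at most $C\gamma^2d/n$. Report the sum of the two estimates. □

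We next show that strategyproof questions cannot exploit this decomposition. We will hide a shift $\theta$ under Gaussian noise of very low rank. Such noise leaves most coordinates of $\theta$ exposed. The following lemma shows that the probability of a polyhedron nevertheless varies slowly with $\theta$, provided that the noise is visible along every *sparse* combination of its normals.

**Lemma 7.** *Let $W$ be a $d\times s$ matrix, let $Y$ be standard Gaussian in $\mathbb R^s$, and let $1\le t\le s$. Let $w_1,\dots,w_F\in\mathbb R^d$ be nonzero, and suppose that*

$$\|w\|\le\kappa\|W^\top w\|\quad\text{for every linear combination }w\text{ of at most }t\text{ of the }w_f.\tag{3}$$

*For any real $a_1,\dots,a_F$, the function*

$$P(\theta):=\Pr[\langle w_f,\theta+WY\rangle\le a_f\text{ for all }f]$$

*is Lipschitz. Wherever it is differentiable, $\|\nabla P\|\le3\kappa s\,P^{1-1/t}$.*

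*Proof.* Put $v_f:=W^\top w_f$, which is nonzero by (3). For $\beta\in\mathbb R^F$, let

$$Q(\beta):=\{y:\langle v_f,y\rangle\le\beta_f\text{ for all }f\},\qquad\Psi(\beta):=\Pr[Y\in Q(\beta)].$$

The function $\Psi$ is nondecreasing in each coordinate. It is Lipschitz because each $\langle v_f,Y\rangle$ has a bounded density. It is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). We have $P(\theta)=\Psi(\beta)$ for $\beta_f:=a_f-\langle w_f,\theta\rangle$.

Fix a point $\theta$ where $P$ is differentiable. If $P(\theta)=0$, then $\theta$ is a minimum and the gradient vanishes. Otherwise, $\log\Psi$ has a supergradient $\lambda\ge0$ at $\beta$. Let $Q:=Q(\beta)$, and let $y_0$ and $\Sigma$ be the mean and covariance of $Y$ conditioned on $Q$. Put $\Delta_f:=\beta_f-\langle v_f,y_0\rangle>0$.

*Step 1: three derivatives.* If $\log\Psi$ has a two-sided derivative at $\beta$ in a direction $\xi$, that derivative equals $\langle\lambda,\xi\rangle$. We apply this to moving $\theta$, to translating $Q$, and to dilating $Q$ about $y_0$.

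Translation by $z$ corresponds to $\xi_f=\langle v_f,z\rangle$ and has derivative $-\langle y_0,z\rangle$. Dilation corresponds to $\xi=\Delta$. With $\varphi$ the Gaussian density,

$$\Psi(\beta+h\Delta)=(1+h)^s\int_Q\varphi\big(y+h(y-y_0)\big)\,dy,$$

whose logarithmic derivative at $h=0$ is $s-\operatorname{tr}\Sigma$. Hence

$$\nabla\log P=-\sum_f\lambda_fw_f,\qquad\sum_f\lambda_fv_f=-y_0,\qquad\sum_f\lambda_f\Delta_f\le s.\tag{4}$$

*Step 2: $Q$ has few thin directions.* Let $0<\sigma_1\le\dots\le\sigma_s$ be the eigenvalues of $\Sigma$. The conditional law of $Y$ has relative entropy $\log(1/P)$ from the standard Gaussian. Since Gaussians maximize entropy for a given covariance,

$$2\log(1/P)\ge\|y_0\|^2+\sum_{j=1}^s(\sigma_j-1-\log\sigma_j).$$

Every summand is nonnegative, and each of the first $t$ is at least $-1-\log\sigma_t$. Using also $2\log(1/P)\le tP^{-2/t}$, we obtain

$$\|y_0\|\le\sqrt t\,P^{-1/t},\qquad\sigma_t^{-1/2}\le\sqrt e\,P^{-1/t}.\tag{5}$$

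Conditioned on $Q$, the variable $\beta_f-\langle v_f,Y\rangle$ is nonnegative with a log-concave density. Such a variable has increasing hazard rate, so its standard deviation is at most its mean (Barlow et al., 1963). Thus $v_f^\top\Sigma v_f\le\Delta_f^2$. If $\Pi$ is the projection onto the first $t-1$ eigenvectors of $\Sigma$, then

$$\|(I-\Pi)v_f\|\le\Delta_f\,\sigma_t^{-1/2}.\tag{6}$$

*Step 3: making $\lambda$ sparse.* Consider all $\mu\in\mathbb R^F$ satisfying

$$\mu\ge0,\qquad\sum_f\mu_f\Delta_f=\sum_f\lambda_f\Delta_f,\qquad\Pi\sum_f\mu_fv_f=-\Pi y_0.$$

They form a bounded polytope containing $\lambda$. It is defined by $t$ equations, so each vertex has at most $t$ nonzero coordinates. The convex function $\|\sum_f\mu_fw_f\|$ attains its maximum at a vertex $\mu$, to which (3) applies. By (4), (6) and (5),

$$\|\nabla\log P\|\le\kappa\Big\|\sum_f\mu_fv_f\Big\|\le\kappa\big(\|y_0\|+s\,\sigma_t^{-1/2}\big)\le3\kappa s\,P^{-1/t}.\qquad\square$$

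**Lemma 8.** *For $N,m\ge2$, every strategyproof $m$-choice estimator $q$ for $N$ agents on $K_{d,\gamma}$ satisfies*

$$\mathsf{mae}(q)\ge c\min\left\{\gamma,\ \frac{\sqrt{d/N}}{\log^4(Nm)}\right\}-\frac C{\sqrt N}.$$

*This holds even if each question depends on the earlier agents' answers.*

*Proof.* Put $t:=\lceil\log_2m\rceil+1$ and $s:=\lceil C_1\log^2(Nm)\rceil$, for a large absolute constant $C_1$. Let $\gamma_0:=\min\{\gamma,s^{-2}\sqrt{d/N}\}$.

*The prior.* Draw the coordinates of $\theta$ independently from the density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, where $a:=\gamma_0/\sqrt d$. Then $\|\theta\|\le\gamma_0$, and the Fisher information of this prior has trace $\pi^2d^2/\gamma_0^2$.

Independently for each agent, let $W_i$ have $s$ columns sampled uniformly with replacement from $u_1/(2s),\dots,u_A/(2s)$, and let $Y_i$ be standard Gaussian in $\mathbb R^s$. Set

$$p_i:=\theta+W_iY_i\cdot\mathbf 1\{\|Y_i\|_1\le2s\}\ \in K_{d,\gamma}.$$

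By Gaussian concentration, the indicator vanishes with probability at most $e^{-s/2}\le10^{-5}/N$. The vectors $p_i-\theta$ are independent, symmetric and bounded by $C$, so

$$\mathbb E\|\bar p-\theta\|\le C/\sqrt N.\tag{7}$$

We bound the average error under this prior, and may therefore assume that $q$ is deterministic.

*One question.* Extend its affine payments to $\mathbb R^d$. Among payments with the same slope, only the largest is ever chosen, so we may assume that the slopes are distinct. Each cell is a polyhedron whose normals are differences of slopes. Call $W_i$ *good* if (3) holds with $\kappa:=4s\sqrt d$ for the list of all these differences.

There are at most $m^{2t}$ subspaces spanned by at most $t$ differences. Fix one. By Lemma 5 and (VC), except with probability $10^{-5}m^{-2t}/N$, every $w$ in it has $|\langle w,u_a\rangle|\ge\|w\|/(2\sqrt d)$ for some sampled $u_a$. This implies $\|w\|\le\kappa\|W_i^\top w\|$. So $W_i$ is good except with probability $10^{-5}/N$. The bound holds conditionally on earlier answers, since $W_i$ is independent of them.

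For a fixed good $W_i$, let $P_j(\theta)$ be the probability that choice $j$ is best at $\theta+W_iY_i$. Ties have probability zero. By Lemma 7 and concavity, for almost every $\theta$,

$$\sum_{j:P_j>0}\frac{\|\nabla P_j\|^2}{P_j}\le9\kappa^2s^2\sum_{j:P_j>0}P_j^{1-2/t}\le9\kappa^2s^2m^{2/t}\le576s^4d.\tag{8}$$

*All questions.* Consider an ideal experiment in which observation $i$ consists of $W_i$ and an answer. The answer is the best choice at $\theta+W_iY_i$ if $W_i$ is good, and a fixed choice otherwise. The ideal and actual answers all agree except with probability $2\cdot10^{-5}$.

The ideal experiment has finitely many transcripts, each with a Lipschitz likelihood. Its successive score increments are conditionally centered, hence orthogonal. By (8), its Fisher information has trace at most $576Ns^4d$.

The van Trees inequality (Gill & Levit, 1995) says that any estimate of $\theta$ has MSE at least $d^2$ divided by the sum of the information traces of the experiment and the prior. Its proof uses only integration by parts and Cauchy–Schwarz, so Lipschitz likelihoods suffice. Apply it to $\hat\theta$, the projection onto $\gamma_0B$ of the report that $q$ makes on the ideal answers:

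$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{576Ns^4d+\pi^2d^2/\gamma_0^2}\ge\frac{\gamma_0^2}{600}.$$

Since $\|\hat\theta-\theta\|\le2\gamma_0$, it follows that $\mathbb E\|\hat\theta-\theta\|\ge\gamma_0/1200$. Passing to the actual answers changes this by at most $4\cdot10^{-5}\gamma_0$, and undoing the projection can only increase it. Hence $\mathbb E\|q(p)-\theta\|\ge c\gamma_0$, and (7) completes the proof. □

### 3.3. Matching the Bounds

*Proof of Theorem 1.* For the upper bound, apply Lemma 4 with $N=n$ and any $\varepsilon>\mathsf{mae}^*(K,n,k)$.

- If $k\ge\sqrt n$, take $J=0$ and $g=\lceil\sqrt n\rceil$. The bracket in Lemma 4 is at most $C\sqrt nL^2$.
- If $k<\sqrt n$, take the largest allowed $J$, so that $2^J>\sqrt{n/k}$ and $J\le CL$. With $g=\lceil n/(nk)^{1/4}\rceil$, both $n/g$ and $g/2^J$ are at most $2(nk)^{1/4}$. The bracket is at most $C(k+(nk)^{1/4})L^3\le C\Lambda L^3$.

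Thus $\mathsf{mse}^{\rm sp}\le C\Lambda L^3(\mathsf{mae}^*)^2$, which implies the upper bound for both measures.

For the lower bound, take $K=K_{d,\gamma}$ with $d=\lceil n/\Lambda\rceil$ and $\gamma^2=1/\Lambda$. Either $\Lambda\le2k$, in which case $d/(nk)\le4/\Lambda^2$, or $\Lambda\le2(nk)^{1/4}$, in which case $(nk)^{-1/2}\le4/\Lambda^2$. Since also $n\ge\Lambda^2$, Lemma 6 gives

$$\mathsf{mse}^*(K,n,k)\le C\log n/\Lambda^2.$$

If $\Lambda\ge C\log^8(nm)$, Lemma 8 shows that every strategyproof $m$-choice estimator has

$$\mathsf{mae}(q)\ge\frac c{\sqrt\Lambda\log^4(nm)}-\frac C\Lambda\ge\frac{c}{2\sqrt\Lambda\log^4(nm)}.$$

So $\mathsf{mae}(q)^2/\mathsf{mse}^*\ge c\Lambda/\log^9(nm)$, which implies the lower bound for both measures. In the remaining case, $m=k$ and $\Lambda<CL^8$, the bound holds because both ratios are at least $1$. □

*Proof of Theorem 2.* For the first claim, apply Lemma 4 with $g=n$. Take the largest allowed $J$ if $k\le n$, and $J=0$ otherwise. In both cases $Jk+2^{-J}n\log k\le C\nu L$. The bracket is therefore at most $1+Cn\nu L^3/N\le C$.

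For the second, take $K=K_{d,\gamma}$ with $d=\lceil n/\log n\rceil$ and $\gamma^2=\log^2n/\nu$. Lemma 6 gives $\mathsf{mse}^*(K,n,k)\le C\gamma^2/\log n$. For $N$ in the stated range, $\log(Nk)\le2L$, and so

$$\frac d{N\log^8(Nk)}\ge\frac{\gamma^2}{256},\qquad\frac1{\sqrt N}\le\frac\gamma{\log n}.$$

For large $n$, Lemma 8 now yields $\mathsf{mse}^{\rm sp}(K,N,k)\ge c\gamma^2$. □

## 4. Estimation with Indirect Questions

So far, $K$ has constrained only the forecasts. Suppose now that the outcomes $X_i$ also lie in $K$, and that each agent knows the distribution of their own outcome. An *indirect question* lists bounded Borel payments $S_j:K\to\mathbb R$ and asks which has the largest expectation. It is truthful by construction, but its answer may depend on more than $p_i$. We measure error in the worst case over the agents' distributions.

**Theorem 3.** *If outcomes lie in $K$, there is an estimator using indirect $k^2$-choice questions whose MSE is at most $C\log k\cdot\mathsf{mse}^*(K,n,k)$.*

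*Proof.* Take an unrestricted estimator $q$ with $\varepsilon^2:=\mathsf{mse}(q)\le2\,\mathsf{mse}^*(K,n,k)$. The optimum is positive by Lemma 1. Let $R$ and the anchors be as in Section 3.1, and put $s:=\lceil\log_2k\rceil$.

Starting from any $x_0\in K$, let $x_j\in K$ be farthest from the affine span of its predecessors, and let $\rho$ be the distance attained by $x_s$. The simplex on $x_0,\dots,x_s$ has $s$-dimensional volume at least $\rho^s/s!$. It is covered by at most $k\le2^s$ balls of radius $R$, so $\rho\le CR\sqrt s$. Thus $K$ lies within $CR\sqrt s$ of a translate of a subspace $V$ with $\dim V<s$. Let $\Pi$ be the projection onto $V$. We estimate $\Pi\bar p$ and $(I-\Pi)\bar p$ separately.

For the first, independently for each agent, draw a standard Gaussian $G$ in $V$ and a threshold $\tau$ with density $e^{-|\tau|}/2$. Use Lemma 3 with $f_j(x):=\langle G,x-z_j\rangle/(2R)-\tau$. If $z_j$ is the selected anchor, then $y:=\Pi(p_i-z_j)/(2R)$ has norm at most $1$, and the answer determines

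$$\hat y:=2e^{|\tau|}\big(\mathbf 1\{\tau<\langle G,y\rangle\}-\mathbf 1\{\tau<0\}\big)G.$$

Integrating over $\tau$ gives $\mathbb E\hat y=y$ and $\mathbb E\|\hat y\|^2\le2\,\mathbb E[\|G\|^2e^{|\langle G,y\rangle|}]\le Cs$. Averaging $\Pi z_j+2R\hat y$ over the agents estimates $\Pi\bar p$ with MSE at most $CR^2s/n\le C\varepsilon^2s$.

For the second, we use the exponential race, or Gumbel-max, identity (see Yellott, 1977). Draw the questions $b_i$ of $q$ and independent standard exponentials $E_{ij}$, and offer agent $i$ the payments

$$S_j(x):=\mathbf 1\{b_i(x)=j\}/E_{ij}.$$

The agent maximizes $\Pr[b_i(X_i)=j]/E_{ij}$, and therefore selects $j$ with probability exactly $\Pr[b_i(X_i)=j]$. The answers are thus distributed as obedient answers on independent samples $X_i'$ from the agents' beliefs. The aggregator of $q$ estimates their mean $\bar X'$ with MSE at most $\varepsilon^2$. Also,

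$$\mathbb E\|(I-\Pi)(\bar X'-\bar p)\|^2\le\rho^2/n\le C\varepsilon^2s.$$

So applying $I-\Pi$ to the aggregator's report estimates $(I-\Pi)\bar p$ with MSE at most $C\varepsilon^2s$.

Finally, offer all sums of one payment from each of the two lists. This single question has at most $k^2$ choices, and its best choice consists of the best choice from each list. Report the sum of the two estimates. □

## 5. Discussion

Theorems 1 and 3 locate the cost of incentives in what a payment can detect. An affine payment cannot split a forecast into parts, and this can cost a polynomial factor. When outcomes lie in the domain, a payment can perform the split on the outcome itself. A designer who cares only about the mean may therefore gain substantially by asking about something else.

Our bounds leave a polylogarithmic gap, which we have not tried to optimize. The estimator of Lemma 4 may use exponentially large nets, and its incentives for the final bit are strict but may be very small. It would be useful to know the price when computation must be efficient, or when agents ignore small differences in payment.

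We have also measured error only in the Euclidean norm, which the orthogonal decomposition of Lemma 4 relies on. The price of strategyproofness for other losses, such as the largest coordinate error, is not determined by our arguments.
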